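# Surrogate Experiments without Overlap: A Complete Algorithm for Arbitrary Policies and the Complexity of Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments often assign treatment by a rule, so that some treatments are never tried in some contexts. Complete algorithms for identification from surrogate experiments presuppose that this does not happen. In this paper, we remove that assumption. Both the target policy and the experiments may use arbitrary atomic, conditional and stochastic strategies, and the query may be conditional. We give a graphical criterion that is necessary and sufficient for the effect to be identifiable under every numerical choice of the strategies, together with a polynomial-time algorithm. We then classify the problem for one given numerical choice. Non-identifiability becomes complete for the succinct existential theory of the reals, hence NEXP-hard, already for binary variables and a single experiment. Finally, we exhibit an effect that is identifiable from two fully recorded experiments but has no estimand in radicals, and therefore no derivation in σ-calculus.

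## 1 Introduction

A new policy usually has to be assessed with data collected under older ones. Causal diagrams make it possible to say when this can be done (Pearl, 1995), including when the available experiments are only surrogates for the intervention of interest (Bareinboim and Pearl, 2012).

Correa and Bareinboim (2020a) extended this theory to atomic, conditional and stochastic interventions, both as targets and as sources of data. They introduced σ-calculus and the algorithm σ-IDENTIFY. Their Theorem 2 states that an effect is identifiable whenever the algorithm succeeds.

For concreteness, let $R$ be the result of a screening test, $X$ a treatment and $Y$ recovery, with diagram $X\to Y\leftrightarrow R$. Our only data come from a clinic that treated exactly the patients who tested positive. Call this regime $\sigma$. To predict what would happen if a coin decided the treatment, σ-IDENTIFY uses
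$$\sum_r P(r;\sigma)\,P(y\mid r,x;\sigma).$$
Half of these conditioning events never occur, and the effect is not identifiable (Example 1). The algorithm needs *overlap*: each experiment must try every treatment in every context. Atomic and conditional strategies violate overlap by construction.

Much is known when overlap holds. Identification of dynamic plans from observational data was studied by Tian (2008) and shown complete for unrestricted policies by Shpitser and Sherman (2018). Atomic effects are characterized for arbitrary collections of fully randomized experiments (Lee et al., 2019; Kivva et al., 2022, 2023). Closest to our work, Correa and Bareinboim (2020b) proved completeness for soft interventions, even across populations. These methods extract entire c-factor tables from their inputs, which is where overlap enters.

Less is known outside that setting. Hwang et al. (2024) derive weaker positivity conditions that suffice for identification formulas, and Chen and Darwiche (2024) exploit functional dependencies. Tikka et al. (2019) show that non-identifiability is NP-hard under context-specific independences. Kivva et al. (2026) give an identifiable query with no everywhere-defined rational estimand, using data sources that each omit some variables.

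We consider fully recorded experiments with no restriction on which observed variables their strategies read or which treatments they exclude. Our contributions are the following.

1. **Complete algorithm.** We characterize the conditional effects that are identifiable for every numerical choice of the strategies (Thm. 1). This removes the overlap requirement from Theorem 2 of Correa and Bareinboim (2020a) and supplies its converse, with the same running time.
2. **Limits of symbolic derivation.** For given strategies, an identifiable effect can be a root of the general quintic (Thm. 2). Adding roots and case distinctions to σ-calculus therefore does not make it complete.
3. **Exact complexity.** For given strategies, non-identifiability is succ-$\exists\mathbb R$-complete (Thm. 3). Hence, unconditionally, no polynomial-time algorithm is complete for each numerical choice separately.

## 2 Preliminaries

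A causal diagram $\mathcal G$ is an acyclic graph with directed and bidirected edges on a set $\mathbf V$ of $n$ variables.

**Definition 1 (Model).** A model for $\mathcal G$ has a finite domain for each $V\in\mathbf V$, an independent latent variable of arbitrary finite cardinality for each bidirected edge, and a mechanism $P(v\mid pa_V,u_V)$ for each $V$. Here $u_V$ collects the latent variables on the edges at $V$. The model is *positive* if $P(\mathbf v)>0$ for all $\mathbf v$.

All models are assumed positive. This restricts nature only, and says nothing about the experimenter's policies.

We write $Pa(\mathbf B)$ for $\mathbf B$ together with its parents in $\mathcal G$. A set is *connected* if bidirected paths inside it join any two of its members. The *c-components* of a set are its maximal connected subsets. The *c-factor*
$$Q[\mathbf B](\mathbf v)=\sum_{\mathbf u}P(\mathbf u)\prod_{V\in\mathbf B}P(v\mid pa_V,u_V)\tag{1}$$
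depends only on $Pa(\mathbf B)$, and it is positive because $Q[\mathbf B]\ge Q[\mathbf V]$. We use two results of Tian and Pearl (2002).

* **(Q1)** If $V\in\mathbf B$ has no child in $\mathbf B$, then $Q[\mathbf B\setminus V]=\sum_v Q[\mathbf B]$.
* **(Q2)** $Q[\mathbf B]$ is the product of $Q[\mathbf C]$ over the c-components $\mathbf C$ of $\mathbf B$. If $B_1,B_2,\dots$ is a topological order of $\mathbf B$, then $Q[\mathbf C]=\prod_{i:B_i\in\mathbf C}Q[B_1,\dots,B_i]/Q[B_1,\dots,B_{i-1}]$. By (Q1), this is computable from $Q[\mathbf B]$.

All proofs appear in the Appendix.

## 3 Moving Beyond Fully Randomized Experiments

### Representing Strategies

A *strategy* consists of a name, the variable it controls, an ordered list of observed inputs, and one of the types in Table 1. A *table* for the strategy is a conditional distribution $\pi(x\mid\text{inputs})$ of that type.

| Type | Tables allowed |
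|---|---|
| Deterministic (atomic or conditional) | any function of the inputs |
| Stochastic | any conditional distribution |
| Exploring | any strictly positive conditional distribution |

*Table 1: Types of strategies. Only the last guarantees overlap.*

A *regime* $\sigma$ assigns strategies to a set $\mathbf Z_\sigma\subseteq\mathbf V$. The variables in $\mathbf N_\sigma=\mathbf V\setminus\mathbf Z_\sigma$ are *natural*. Those whose strategy is of one of the first two types are *constrained*. A name used in several regimes always denotes the same table.

The diagram $\mathcal G_\sigma$ is obtained by deleting the edges with an arrowhead in $\mathbf Z_\sigma$ and drawing arrows to each controlled variable from its inputs. It must be acyclic, but different regimes may order the variables differently. If $\pi_\sigma$ is the product of the tables in use, then
$$P(\mathbf v;\sigma)=\pi_\sigma(\mathbf v)\,Q[\mathbf N_\sigma](\mathbf v).\tag{2}$$
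The support $S_\sigma=\{\mathbf v:\pi_\sigma(\mathbf v)>0\}$ is the same in all models.

### Identifiability of Policy Effects

We are given a target regime $\sigma^*$, disjoint sets $\mathbf Y,\mathbf W\subseteq\mathbf V$, and a collection $\mathbb Z$ of $m$ regimes, called *experiments*. The observational regime may be one of them.

**Definition 2 (Identifiability).** The query $P(\mathbf y\mid\mathbf w;\sigma^*)$ is *identifiable for given domains and tables* if any two models that agree on $P(\mathbf V;\sigma)$ for all $\sigma\in\mathbb Z$ agree on the query whenever $P(\mathbf w;\sigma^*)>0$. It is *structurally identifiable* if this holds for all finite domains and all tables of the declared types.

*Remark 1.* Structural identifiability is exactly what a procedure can guarantee if, like σ-IDENTIFY, it decides without inspecting the tables. Shpitser and Sherman (2018) quantify over policies in the same way.

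**Example 1 (Screening).** In the clinic example, let all variables be binary. Let $R=U$ for a fair latent coin $U$, and let the natural $X$ be an independent fair coin. In one model, $Y$ is a fair coin. In another, $Y=1$ with probability $1/2$ if $X=U$, and with probability $3/4$ otherwise. The models agree under the rule $X=R$. When a coin decides $X$, they give $P(Y=1)=1/2$ and $5/8$.

**Example 2 (Recombining rules).** Consider $X_1\to R\to Y\leftarrow X_2$, with $L\leftrightarrow R$, $X_1\leftrightarrow R$ and $X_2\leftrightarrow Y$. Trial $\sigma$ uses $X_1=g(L)$ and $X_2=h(R)$. Trial $\sigma'$ uses other rules $g'(L)$ and $h'(R)$. Neither has overlap, yet the untried combination $(g,h')$ has the estimand $\sum_r P(r;\sigma)P(y\mid r;\sigma')$.

## 4 Identifying Policy Effects Systematically

### The Factors Required by the Query

Let $\mathbf D$ be the set of ancestors of $\mathbf Y\cup\mathbf W$ in $\mathcal G_{\sigma^*}$, these variables included. Let $\overline{\mathbf W}$ be the smallest superset of $\mathbf W$ that contains every variable of $\mathbf D$ whose target strategy is deterministic with all inputs in $\overline{\mathbf W}$. This is the closure under determination of Geiger et al. (1990).

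Form $\mathcal G^*$ by restricting $\mathcal G_{\sigma^*}$ to $\mathbf D$ and deleting the arrows that leave $\overline{\mathbf W}$. Let $\mathbf A$ consist of $\mathbf Y$ and all variables joined to it by a path of any kind in $\mathcal G^*$. The *required components* are the c-components of $\mathbf A\cap\mathbf N_{\sigma^*}$. We write $\pi_X$ for the target's table at $X$.

The next lemma adapts Lemma 1 of Correa and Bareinboim (2020a).

**Lemma 1.** *Fix $\mathbf v^0\in S_{\sigma^*}$ that agrees with $\mathbf w$. As a function of $\mathbf y$,*
$$P(\mathbf y\mid\mathbf w;\sigma^*)\ \propto\ \sum_{\mathbf v}\ \prod_{X\in\mathbf A\cap\mathbf Z_{\sigma^*}}\pi_X(\mathbf v)\prod_{\mathbf C\text{ required}}Q[\mathbf C](\mathbf v),\tag{3}$$
*where $\mathbf v$ agrees with $\mathbf y$, and with $\mathbf v^0$ outside $\mathbf A\setminus\overline{\mathbf W}$. Every nonzero term has $\pi_X(\mathbf v)>0$ for all $X\in\mathbf D\cap\mathbf Z_{\sigma^*}$.*

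### The Factors Supplied by an Experiment

Call a directed path in $\mathcal G_\sigma$ a *relay* if all its interior vertices are constrained. In particular, a single arrow is a relay. A *feeder* of $\mathbf C\subseteq\mathbf N_\sigma$ is a constrained variable with a relay into $\mathbf C$.

The *reduced diagram* $\mathcal H_\sigma$ has vertex set $\mathbf N_\sigma$, the bidirected edges of $\mathcal G$ on that set, and an arrow for each relay between its vertices. Deterministic variables are eliminated similarly by Chen and Darwiche (2024). A set is *reachable in $\sigma$* if it can be obtained from $\mathbf N_\sigma$ by steps of two kinds:

* pass to a c-component of the current set;
* delete a vertex that has no $\mathcal H_\sigma$-child in the current set.

**Definition 3 (Cover).** An experiment $\sigma$ *covers* a required component $\mathbf C$ if $\mathbf C$ is reachable in $\sigma$ and every feeder of $\mathbf C$ in $\sigma$ has the same strategy in $\sigma^*$.

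**Lemma 2.** *If $\sigma$ covers $\mathbf C$, then $Q[\mathbf C](\mathbf v)$ is a rational function of $P(\mathbf V;\sigma)$ at every $\mathbf v$ that gives a nonzero term of (3).*

Combining partial tables from several experiments never adds anything that works for all tables:

**Theorem 1 (Completeness without overlap).** *The query $P(\mathbf y\mid\mathbf w;\sigma^*)$ is structurally identifiable from $\mathbb Z$ if and only if every required component is covered by some experiment. Algorithm 1 decides this in time $O(n^4m)$ for $m\ge1$.*

**Algorithm 1** COVER-ID$(\mathbf Y,\mathbf W,\sigma^*,\mathbb Z,\mathcal G)$

1. Compute the required components and the reduced diagrams.
2. For each required $\mathbf C$ and each $\sigma\in\mathbb Z$ with $\mathbf C\subseteq\mathbf N_\sigma$:
   * Skip $\sigma$ if some feeder of $\mathbf C$ does not keep its strategy in $\sigma^*$.
   * Set $\mathbf B=\mathbf N_\sigma$.
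   * Until nothing changes, replace $\mathbf B$ by the ancestors of $\mathbf C$ in $\mathcal H_\sigma[\mathbf B]$, and then by its c-component containing $\mathbf C$.
   * If $\mathbf B=\mathbf C$, record that $\sigma$ covers $\mathbf C$.
3. If some required component is not covered, return FAIL.
4. Otherwise return (3), with its c-factors given by Lemma 2.

In Example 2, $\sigma$ covers $\{L,R\}$ and $\sigma'$ covers $\{Y\}$. To see why the reduced diagram is needed, take Example 1 with a target that keeps the rule $X=R$ but randomizes $R$. The feeder $X$ keeps its strategy. However, the relay $R\to X\to Y$ prevents the deletion of $R$, so $\{Y\}$ is not reachable. The same two models witness the failure.

If all experimental strategies are exploring, there are no feeders and $\mathcal H_\sigma=\mathcal G[\mathbf N_\sigma]$. Algorithm 1 then reduces to σ-IDENTIFY with $\overline{\mathbf W}$ in place of $\mathbf W$.

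## 5 Identifying Effects from Given Tables

A query rejected by Algorithm 1 may still be identifiable for particular tables. One might hope that a finer criterion, or a search for σ-calculus derivations, would detect these cases. We show that this is impossible.

### An Effect with No Estimand in Radicals

**Example 3.** Consider the diagram $X\to A\leftrightarrow B\leftrightarrow Y\leftarrow Z$ with the further arrow $I\to B$. The variables $A,B$ are binary, $Y\in\{1,\dots,5\}$, $X\in\{0,\dots,5\}$ and $Z\in\{0,1,2\}$. The values of $I$ are the ten tuples
$$(a,x,y,z)=(1,j,1,1)\quad\text{and}\quad(a,x,y,z)=(0,j,j,2),\qquad j=1,\dots,5.$$
Two experiments draw $I=(a,x,y,z)$ uniformly and observe $B$.

* If $B=0$, the first sets $X=x$, and then sets $Z=z$ if $A=a$ and $Z=0$ otherwise. If $B=1$, it sets $X=Z=0$.
* If $B=1$, the second sets $Z=z$, and then sets $X=x$ if $Y=y$ and $X=0$ otherwise. If $B=0$, it sets $X=Z=0$.

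An *estimand in radicals* is a finite expression built from real constants and entries of the available distributions by arithmetic operations, real roots and branching on signs. Every estimand produced by σ-calculus and probability manipulations is of this kind.

**Theorem 2.** *In Example 3, $P(Y=1;do(Z=1))$ is identifiable for the given tables, but it has no estimand in radicals.*

Kivva et al. (2026) mention the Abel–Ruffini theorem as an analogy for incompleteness. Theorem 2 shows that this very obstruction occurs, even when every variable is recorded.

### The Complexity of the Decision Problem

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to satisfiability of a Boolean combination of polynomial inequalities over the reals. In its succinct version, succ-$\exists\mathbb R$, the formula may have exponentially many nodes, and Boolean circuits compute the label and neighbours of a node from its address (van der Zander et al., 2023). This class equals nondeterministic exponential time on a real RAM, and it lies between NEXP and EXPSPACE (Bläser et al., 2024).

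The input now includes explicitly listed domains and rational tables.

**Theorem 3.** *Non-identifiability for given domains and tables is succ-$\exists\mathbb R$-complete. Hardness holds for binary variables, the query $P(y;do(X=1))$, and one experiment whose strategies are fair coins or deterministic rules with at most two inputs. It holds whether or not the observational distribution is also available. Moreover, there is a fixed diagram on which the problem, with arbitrary finite domains, is $\exists\mathbb R$-complete.*

Since NP $\ne$ NEXP, we obtain the following without any complexity assumption.

**Corollary 1.** *No polynomial-time algorithm decides identifiability for given tables. Non-identifiability has no system of polynomial-size witnesses checkable in polynomial time, as hedges are for atomic effects (Shpitser and Pearl, 2006).*

## 6 Conclusions

We characterized the conditional policy effects that are structurally identifiable from experiments with arbitrary atomic, conditional and stochastic strategies, and gave a complete polynomial-time algorithm (Thm. 1). Using the numerical tables can identify more. Doing so in general requires algebraic estimands beyond radicals (Thm. 2) and is provably intractable (Thm. 3). Our results concern finite domains, a single population and strategies that read only observed variables.

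## References

Bareinboim, E. and Pearl, J. (2012). Causal inference by surrogate experiments: z-identifiability. *UAI*.

Bläser, M., Dörfler, J., Liśkiewicz, M., and van der Zander, B. (2024). The existential theory of the reals with summation operators. arXiv:2405.04697.

Chen, Y. and Darwiche, A. (2024). Identifying causal effects under functional dependencies. *NeurIPS*.

Correa, J. D. and Bareinboim, E. (2020a). A calculus for stochastic interventions: Causal effect identification and surrogate experiments. *AAAI*. Technical Report R-55.

Correa, J. D. and Bareinboim, E. (2020b). General transportability of soft interventions: Completeness results. *NeurIPS*.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, 46.

Geiger, D., Verma, T., and Pearl, J. (1990). Identifying independence in Bayesian networks. *Networks*, 20.

Huang, Y. and Valtorta, M. (2008). On the completeness of an identifiability algorithm for semi-Markovian models. *Annals of Mathematics and Artificial Intelligence*, 54.

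Hwang, I., Choe, Y., Kwon, Y., and Lee, S. (2024). On positivity condition for causal inference. *ICML*.

Kivva, Y., Etesami, J., and Kiyavash, N. (2023). On identifiability of conditional causal effects. *UAI*.

Kivva, Y., Mokhtarian, E., Etesami, J., and Kiyavash, N. (2022). Revisiting the general identifiability problem. *UAI*.

Kivva, Y., Novik, A., and Kiyavash, N. (2026). On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

Lee, S., Correa, J. D., and Bareinboim, E. (2019). General identifiability with arbitrary surrogate experiments. *UAI*.

Mossé, M., Ibeling, D., and Icard, T. (2024). Is causal reasoning harder than probabilistic reasoning? *Review of Symbolic Logic*, 17.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika*, 82.

Rosset, D., Gisin, N., and Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18.

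Shpitser, I. and Pearl, J. (2006). Identification of conditional interventional distributions. *UAI*.

Shpitser, I. and Sherman, E. (2018). Identification of personalized effects associated with causal pathways. *UAI*.

Tian, J. (2008). Identifying dynamic sequential plans. *UAI*.

Tian, J. and Pearl, J. (2002). On the testable implications of causal models with hidden variables. *UAI*.

Tikka, S., Hyttinen, A., and Karvanen, J. (2019). Identifying causal effects via context-specific independence relations. *NeurIPS*.

van der Zander, B., Bläser, M., and Liśkiewicz, M. (2023). The hardness of reasoning about probabilities and causality. *IJCAI*.

# Appendix

## A Proofs for Section 4

**Proof of Lemma 1.** Summing (2) over $\mathbf V\setminus\mathbf D$ in reverse topological order leaves
$$Q[\mathbf D\cap\mathbf N_{\sigma^*}]\prod_{X\in\mathbf D\cap\mathbf Z_{\sigma^*}}\pi_X.\tag{4}$$
Split the c-factor by (Q2). Each c-component lies inside or outside $\mathbf A$, since $\mathcal G^*$ retains its bidirected edges. On the support, $\mathbf w$ forces $\overline{\mathbf W}$ to take its value in $\mathbf v^0$.

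In $\mathcal G_{\sigma^*}$, every parent of a variable in $\mathbf A$ lies in $\mathbf A\cup\overline{\mathbf W}$. No parent of a variable in $\mathbf D\setminus\mathbf A$ lies in $\mathbf A\setminus\overline{\mathbf W}$. So, with $\overline{\mathbf W}$ fixed, the factors belonging to $\mathbf A$ involve only $\mathbf A\setminus\overline{\mathbf W}$, and the others involve only $\mathbf D\setminus(\mathbf A\cup\overline{\mathbf W})$. Summing out the latter gives a positive constant independent of $\mathbf y$, which proves (3). Finally, $\pi_X(\mathbf v)=\pi_X(\mathbf v^0)>0$ for each controlled $X\in\mathbf D\setminus\mathbf A$. ∎

**Proof of Lemma 2.** The feeders of $\mathbf C$ keep their strategies in $\sigma^*$, so their relays into $\mathbf C$ are also paths of $\mathcal G_{\sigma^*}$. They therefore lie in $\mathbf D$, and their tables are positive at $\mathbf v$ by Lemma 1.

For each $Z\in\mathbf Z_\sigma$, choose a function of its inputs whose output always has positive probability under its table. If $Z$ is exploring, choose the constant given by $\mathbf v$. If $Z$ is a feeder, choose a function consistent with $\mathbf v$. These functions extend each assignment $\mathbf n$ of $\mathbf N_\sigma$ to some $\hat{\mathbf n}\in S_\sigma$.

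Substituting the functions into the natural mechanisms gives a positive model with diagram $\mathcal H_\sigma$. Its c-factors are $\mathbf n\mapsto Q[\mathbf B](\hat{\mathbf n})$. Its joint distribution is $P(\hat{\mathbf n};\sigma)/\pi_\sigma(\hat{\mathbf n})$, which is known. Applying (Q1) and (Q2) in this model computes the c-factor of every reachable set, including $\mathbf C$.

Take $\mathbf n$ to be the restriction of $\mathbf v$. Then $\hat{\mathbf n}$ agrees with $\mathbf v$ on natural and exploring variables. Every input of a feeder is natural, exploring or a feeder, so by induction they also agree on the feeders. Hence they agree on $Pa(\mathbf C)$. ∎

### A Perturbation That No Experiment Detects

Fix a required component $\mathbf C$ that is not covered. We choose rules that record their own history, and use this record to hide a perturbation in configurations that the experiments never visit.

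Let $\mathcal T$ be the finite set of ordered rooted trees of height at most $n$, with at most $n$ children per node, labelled by strategy names or by $0,\dots,m$. Each variable $V$ carries a tree $\tau_V\in\mathcal T$. An exploring strategy draws its tree uniformly. Any other strategy $s$ outputs the tree with root label $s$ whose subtrees are the trees of its inputs, after deleting the nodes of depth greater than $n$. In this subsection, $S_\sigma$ denotes the resulting support on tree configurations.

Let $\tau^*\in S_{\sigma^*}$ assign the one-node tree $0$ to every natural or exploring variable of $\sigma^*$. All its trees have height less than $n$.

For $\mathbf B\supseteq\mathbf C$, let $\mathbf B^\circ$ be the c-component of $\mathbf B$ containing $\mathbf C$. Let $\partial\mathbf B$ be the set of vertices in $\mathbf B\setminus\mathbf C$ with no $\mathcal G$-child in $\mathbf B$. Write $E_V$ for the uniform average over $\tau_V$.

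**Lemma 3.** *For each $\mathbf B\supseteq\mathbf C$ there is a function $\delta_{\mathbf B}$ of the trees on $Pa(\mathbf B)$ such that:*

* *(a) $\delta_{\mathbf C}$ is the indicator that $\tau=\tau^*$ on $Pa(\mathbf C)$, and $\delta_{\mathbf B}=\delta_{\mathbf B^\circ}$;*
* *(b) $E_V\delta_{\mathbf B}=\delta_{\mathbf B\setminus V}$ for $V\in\partial\mathbf B$;*
* *(c) $\delta_{\mathbf B}=0$ on $S_\sigma$ whenever $\mathbf B$ is reachable in $\sigma\in\mathbb Z$.*

*Proof.* We use induction on $|\mathbf B|$.

*Case 1: $\mathbf B=\mathbf C$.* Only (c) needs proof. Suppose $\mathbf C$ is reachable in $\sigma$ and some $\tau\in S_\sigma$ agrees with $\tau^*$ on $Pa(\mathbf C)$. Consider a feeder $Z$ with $\tau_Z=\tau^*_Z$. The root label shows that $\sigma$ and $\sigma^*$ use the same strategy at $Z$. The height is less than $n$, so no node was deleted, and $\tau$ agrees with $\tau^*$ on the inputs of $Z$. Moving backwards along relays, we find that every feeder keeps its strategy. Then $\sigma$ covers $\mathbf C$, a contradiction.

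*Case 2: $\mathbf B$ is not connected.* Set $\delta_{\mathbf B}=\delta_{\mathbf B^\circ}$. Property (c) holds because $\mathbf B^\circ$ is reachable whenever $\mathbf B$ is. If $V\in\partial\mathbf B\cap\mathbf B^\circ$, then (b) follows by induction, since $(\mathbf B^\circ\setminus V)^\circ=(\mathbf B\setminus V)^\circ$. If $V\in\partial\mathbf B\setminus\mathbf B^\circ$, then $V\notin Pa(\mathbf B^\circ)$, and both sides of (b) equal $\delta_{\mathbf B^\circ}$.

*Case 3: $\mathbf B\ne\mathbf C$ is connected.* Let $V\in\partial\mathbf B$. Say that $\sigma$ *blocks* $V$ if $\mathbf B\subseteq\mathbf N_\sigma$ and $V$ has an $\mathcal H_\sigma$-child in $\mathbf B$. For each blocking experiment, fix a relay to such a child. The relay has an interior vertex, because $V\in\partial\mathbf B$. Its last interior vertex $Z$ lies in $Pa(\mathbf B)\setminus\mathbf B$. On $S_\sigma$, the root label of $\tau_V$ appears at a fixed position of $\tau_Z$, of depth less than $n$.

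This gives at most $m$ positions. Let $\kappa_V$ be the one-node tree with the least label in $\{0,\dots,m\}$ that appears at none of them. It depends only on the trees on $Pa(\mathbf B)\setminus\mathbf B$. Put $e_V=|\mathcal T|\cdot\mathbb 1[\tau_V=\kappa_V]$. Then $E_Ve_V=1$, and $e_V=0$ on $S_\sigma$ whenever $\sigma$ blocks $V$. Define
$$\delta_{\mathbf B}=\sum_{\emptyset\ne\mathbf J\subseteq\partial\mathbf B}(-1)^{|\mathbf J|+1}\,\delta_{\mathbf B\setminus\mathbf J}\prod_{V\in\mathbf J}e_V.\tag{5}$$

For (b), apply $E_V$. If $V\in\mathbf J$, the only factor depending on $\tau_V$ is $e_V$, which averages to one. If $V\notin\mathbf J$, the only such factor is $\delta_{\mathbf B\setminus\mathbf J}$, which averages to $\delta_{\mathbf B\setminus(\mathbf J\cup V)}$ by induction. The terms for $\mathbf J$ and $\mathbf J\cup V$ cancel, leaving only the term for $\{V\}$.

For (c), let $\mathbf B$ be reachable in $\sigma$. If $\sigma$ blocks a member of $\mathbf J$, that term vanishes on $S_\sigma$. Otherwise $\mathbf B\setminus\mathbf J$ is reachable, and the term vanishes by induction. ∎

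We realize these functions by perturbing the uniform model along spanning trees, an idea used by Evans (2018). Each natural mechanism will generate a sign $\xi_V=\pm1$ along with its tree. Put $\Xi=\prod_{V\in\mathbf C}\xi_V$, and set $\delta_{\mathbf B}=0$ if $\mathbf B\not\supseteq\mathbf C$.

**Lemma 4.** *For all small $\epsilon\ge0$, there are strictly positive mechanisms for the pairs $(\tau_V,\xi_V)$, reading only latent variables and parents' trees, such that*
$$Q[\mathbf B]=(2|\mathcal T|)^{-|\mathbf B|}\,(1+\epsilon\,\Xi\,\delta_{\mathbf B})\qquad\text{for all }\mathbf B\subseteq\mathbf V.\tag{6}$$

*Proof.* Define functions $k_{\mathbf B}$ for connected $\mathbf B\supseteq\mathbf C$ recursively by
$$\delta_{\mathbf B}=\sum_{\mathbf C\subseteq\mathbf B'\subseteq\mathbf B,\ \mathbf B'\text{ connected}}k_{\mathbf B'}.\tag{7}$$
By Lemma 3(a), Eq. (7) then holds for every $\mathbf B$. Each $k_{\mathbf B}$ depends only on $Pa(\mathbf B)$.

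We claim that $E_Vk_{\mathbf B}=0$ for $V\in\partial\mathbf B$. In (7), the terms with $V\notin\mathbf B'$ do not involve $\tau_V$ and add up to $\delta_{\mathbf B\setminus V}$. The terms with $V\in\mathbf B'\ne\mathbf B$ average to zero by induction. Lemma 3(b) gives the claim.

Expand $k_{\mathbf B}$ in products of indicators and apply $\prod_{V\in\partial\mathbf B}(1-E_V)$, which fixes it. This writes $k_{\mathbf B}$ as a finite sum of products $\prod_{V\in Pa(\mathbf B)}\chi_V(\tau_V)$, with $\chi_V$ of mean zero for $V\in\partial\mathbf B$.

Fix a nowhere-zero function $\psi$ on $\mathcal T$ of mean zero. Distribute each product, multiplied by $\Xi$, among the vertices of $\mathbf B$ as follows.

* A vertex $V\in\mathbf C$ takes $\xi_V\chi_V(\tau_V)$.
* A vertex $V\in\partial\mathbf B$ takes $\chi_V(\tau_V)$.
* Any other $V\in\mathbf B$ takes $\psi(\tau_V)$, and one of its children in $\mathbf B$ takes $\chi_V(\tau_V)/\psi(\tau_V)$.
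* For $V\in Pa(\mathbf B)\setminus\mathbf B$, one child in $\mathbf B$ takes $\chi_V(\tau_V)$.

Index all these products by $j$. The $j$-th has the form $\prod_{V\in\mathbf B_j}\phi_{j,V}$, where $\phi_{j,V}$ is a mean-zero function of $(\tau_V,\xi_V)$ times a function of the parents' trees.

Choose a bidirected spanning tree of each $\mathbf B_j$, and place an independent fair sign $u_{j,e}$ on each of its edges $e$. Give $V$ the mechanism
$$\frac1{2|\mathcal T|}\Big(1+\sum_{j:\,V\in\mathbf B_j}\epsilon^{1/|\mathbf B_j|}\,\phi_{j,V}\prod_{e\ni V}u_{j,e}\Big).$$
It is normalized, and it is positive for small $\epsilon$.

Multiply these mechanisms over $V\in\mathbf B$ and average over the latent signs. A term survives only if, for each $j$, the set of vertices contributing the index $j$ is empty or equals $\mathbf B_j$. Since every $\mathbf B_j$ contains $\mathbf C$, at most one index occurs. Now (7) gives (6). ∎

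### Proof of Theorem 1

Sufficiency follows from Lemmas 1 and 2. For necessity, let $\mathbf C$ be uncovered. Let $M_0$ and $M_\epsilon$ be given by Lemma 4 for $0$ and for a small $\epsilon>0$.

By (2), (6) and Lemma 3(c) with $\mathbf B=\mathbf N_\sigma$, the joint law of trees and signs in each experiment is the same in both models. The set $\mathbf C$ is a c-component of $\mathbf D\cap\mathbf N_{\sigma^*}$. So, by (4), the likelihood ratio of the models on $\mathbf D$ under the target is
$$1+\epsilon\,\Xi\,\delta_{\mathbf C}.\tag{8}$$

It remains to make this difference visible in the query. We enlarge the domains and transmit parities, in the manner of Huang and Valtorta (2008) and Shpitser and Pearl (2006). The observed value of each variable will be its tree together with a *message*, a vector of signs with one coordinate per item transmitted below. Unspecified coordinates equal $+1$. The sign $\xi_V$ is private to the mechanism of $V$. This is legitimate because no other mechanism in Lemma 4 reads it.

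*Step 1: signs along a path.* Choose a path in $\mathcal G^*$, possibly of length zero, from some $Y_0\in\mathbf Y$ to some $C_0\in\mathbf C$. The members of $\overline{\mathbf W}\setminus\mathbf W$ are isolated in $\mathcal G^*$ and are not natural, so $Y_0\notin\overline{\mathbf W}$.

Cut the path at its colliders into segments $1,\dots,k$, starting from $Y_0$. Each segment has a top, either a vertex or a bidirected edge, from which directed paths, possibly empty, lead to its two ends. Give segment $j$ a fresh fair sign $r_j$, generated as follows.

* If the top is a bidirected edge, add $r_j$ to its latent variable.
* If the top is a vertex, it lies outside $\overline{\mathbf W}$, because it is $Y_0$ or has an outgoing arrow in $\mathcal G^*$. It draws $r_j$ itself unless its target strategy is deterministic.
* A deterministic top has an input outside $\overline{\mathbf W}$. Move backwards through such inputs until a variable that is not deterministic is found. That variable draws $r_j$ and passes it forward.

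Copy $r_j$ through messages so that both ends of the segment can read it, and let $Y_0$ display $r_1$. Apart from $Y_0$, only vertices that pass $r_j$ along an arrow of $\mathcal G^*$ display it. None of these is in $\mathbf W$.

*Step 2: tokens.* The collider between segments $j$ and $j+1$ displays $r_jr_{j+1}$. The vertex $C_0$ displays $r_k\xi_{C_0}$. Every other $V\in\mathbf C$ displays $\xi_V$. Call these items *tokens*. Copy each token along a directed path of $\mathcal G_{\sigma^*}$ to a variable in $\mathbf Y\cup\mathbf W$. Such a path exists because the token starts in $\mathbf D$.

The tokens together with $r_1$ are a bijective function of $r_1,\dots,r_k$ and $(\xi_V)_{V\in\mathbf C}$, and their product is $\Xi$. Thus $\Xi$ equals a fixed function $f(\mathbf Y,\mathbf W)$ under the target. In $M_0$, it is a fair sign independent of all tokens and trees. The value of $\mathbf W$ is a function of tokens and trees.

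*Step 3: the query differs.* Choose $\mathbf w$ of positive probability whose trees agree with $\tau^*$. In $M_0$ the trees are independent of the messages, so $\rho=\mathbb E_0[\delta_{\mathbf C}\mid\mathbf w]>0$. By (8),
$$\mathbb E_0[f\mid\mathbf w]=0,\qquad \mathbb E_\epsilon[f\mid\mathbf w]=\frac{\mathbb E_0[\Xi+\epsilon\delta_{\mathbf C}\mid\mathbf w]}{\mathbb E_0[1+\epsilon\,\Xi\,\delta_{\mathbf C}\mid\mathbf w]}=\epsilon\rho>0.$$

*Step 4: positivity.* Let every natural mechanism and every exploring strategy replace its message by a uniform one with probability $\gamma>0$. Both models are now positive, and they share tables of the declared types. By continuity, the two conditional expectations of $f$ still differ for small $\gamma$.

In each experiment, the messages arise from the signs and fresh randomness through a channel common to both models. The experimental distributions therefore remain equal, and the query is not structurally identifiable. ∎

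### Correctness and Complexity of Algorithm 1

Restricting to ancestors amounts to repeatedly deleting childless vertices. So the final set $\mathbf B^*$ in step 2 is reachable. It is connected, and each of its vertices outside $\mathbf C$ has a child in it. Consequently, a reachability step that starts from a superset of $\mathbf B^*$ and retains $\mathbf C$ also retains $\mathbf B^*$. Hence $\mathbf C$ is reachable exactly when $\mathbf B^*=\mathbf C$.

Each reduced diagram takes $O(n^3)$ time to build. There are at most $nm$ pairs $(\mathbf C,\sigma)$, and each needs at most $n$ rounds of cost $O(n^2)$. ∎

## B Proofs for Section 5

Both constructions use a binary variable $B$ that is confounded with the other responses. The experiment measures different things according to the value of $B$. The next lemma shows that nature can then conceal everything not measured in both cases.

**Lemma 5.** *Let $\mu_0$ be a strictly positive law on a finite set $\mathcal R$, and let $L_0,L_1$ be linear spaces of real functions on $\mathcal R$. For every law $\mu$ near $\mu_0$, there is a strictly positive kernel $K_\mu(b\mid r)$, $b\in\{0,1\}$, with the following property. For each $b$ and $u\in L_b$, the number $\mathbb E_\mu[u(r)K_\mu(b\mid r)]$ is an affine function of the restriction of $\mathbb E_\mu$ to $L_0\cap L_1$.*

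*Proof.* Identify measures with linear functionals. Choose a basis of $\mathbb R^{\mathcal R}$ containing bases of $L_0\cap L_1$, $L_0$ and $L_1$. Let $\Pi$ annihilate the basis vectors in $L_0$ and fix the others. Put
$$\lambda_0=\tfrac12\mu_0+(\mu-\mu_0)\circ\Pi,\qquad\lambda_1=\mu-\lambda_0.$$
Both measures are strictly positive for $\mu$ near $\mu_0$. Set $K_\mu(b\mid r)=\lambda_b(r)/\mu(r)$.

For $u\in L_0$, we have $\lambda_0(u)=\mu_0(u)/2$. For $u\in L_1$, we have $\lambda_1(u)=\mu_0(u)/2+(\mu-\mu_0)(u-\Pi u)$, and $u-\Pi u\in L_0\cap L_1$. ∎

Below we represent each mechanism as a function of its parents, its latent variables and private noise. We write $A[x]$ for the response of $A$ to the parent value $x$.

### Proof of Theorem 2

*Identifiability.* Let $t=P(Y[1]=1)$ be the query, and put $p_j=P(A[j]=1)$ and $q_j=P(Y[2]=j)$.

Given $I=(a,x,y,z)$, add the probability of $(B,A,Y)=(0,a,y)$ in the first experiment to that of $(1,a,y)$ in the second. The result is $P(A[x]=a,Y[z]=y)$. This factorizes, because $A$ and $Y$ share no latent variable. The data therefore determine
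$$\alpha_j=p_jt,\qquad\beta_j=(1-p_j)q_j.$$
Since $\sum_jq_j=1$,
$$\sum_{j=1}^5\frac{\beta_j\,t}{t-\alpha_j}=1,\qquad t>\max_j\alpha_j.\tag{9}$$
The left side is strictly decreasing on this range, so $t$ is determined.

*Models in which the data contain nothing else.* Let $r$ list all responses $A[x]$ and $Y[z]$. Let $\mu$ make them independent, with $A[0]$ and $Y[0]$ uniform, and with $Y[1]$ uniform on $\{2,\dots,5\}$ when it differs from $1$. These laws have ten free parameters $(p,t,q)$. The map to $(\alpha,\beta)\in\mathbb R^{10}$ is continuous and, by (9), injective. By invariance of domain it is open.

Fix a value $(a,x,y,z)$ of $I$. Let $L_*$ be the space of functions of $(A[0],Y[0])$. Let $L_0$ be the sum of $L_*$ and the space of functions
$$\mathbb 1[A[x]=a]\,\phi(Y[z])+\mathbb 1[A[x]\ne a]\,\psi(Y[0]).\tag{10}$$
Let $L_1\supseteq L_*$ consist of the functions that do not depend on $A[x]$ when $Y[z]\ne y$. In either experiment, given $B=b$, the indicator of any outcome belongs to $L_b$.

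If (10) lies in $L_1$, then $\phi(y')=\psi(y'')$ for all $y'\ne y$ and all $y''$. Hence $L_0\cap L_1$ is spanned by $L_*$ and $\mathbb 1[A[x]=a,Y[z]=y]$.

Use the two response lists as the latent variables on $A\leftrightarrow B$ and $B\leftrightarrow Y$. For each value of $I$, give $B$ the kernel of Lemma 5, around a fixed law of the family. Let the natural $I,X,Z$ be uniform. We obtain positive models whose data are affine functions of $(\alpha,\beta)$ on a nonempty open set.

*No radicals.* Suppose there were an estimand in radicals. Substitute these affine functions into it. By successively shrinking to smaller balls, we can make each subexpression in use analytic, and either identically zero or of constant sign. Then $t$ lies in a radical extension of the rational function field $\mathbb R(\alpha,\beta)$.

Put $\gamma_j=\alpha_j\beta_j/(1-\sum_l\beta_l)$. By (9), $t$ is a root of
$$F(T)=\prod_j(T-\alpha_j)-\sum_j\gamma_j\prod_{l\ne j}(T-\alpha_l).$$
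The five non-leading coefficients of $F$ generate $\mathbb R(\alpha,\beta)$ over $\mathbb R(\alpha)$, because
$$\gamma_j=\frac{-F(\alpha_j)}{\prod_{l\ne j}(\alpha_j-\alpha_l)},\qquad\beta_j=\frac{\gamma_j/\alpha_j}{1+\sum_l\gamma_l/\alpha_l}.$$
They are therefore algebraically independent over $\mathbb R(\alpha)$. So $F$ is the general quintic, which is irreducible with Galois group $S_5$. None of its roots lies in a radical extension, a contradiction. ∎

### Proof of Theorem 3

*Membership.* We use the cardinality argument of Rosset et al. (2018). Let $\ell\le2^n|\mathrm{dom}(\mathbf V)|$ be the total number of c-factor entries. With everything else fixed, the vector of these entries is a convex combination over the values of any one latent variable. By Carathéodory's theorem, $\ell+1$ values suffice to preserve it. Apply this to each of the fewer than $n^2$ latent variables in turn.

A real RAM can now guess two models and check, in exponential time, that they are positive, agree on the experiments and disagree on the query. For a fixed diagram, these conditions form an existential formula of polynomial size.

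We prove hardness in four steps.

*Step 1: equations between coin events.* Encoding real arithmetic by independent events is a familiar device (Mossé et al., 2024). We need the following form of it.

Consider independent coins indexed by a *column* $k\in\{1,\dots,d\}$ and a *row* $x\in\{1,\dots,N\}$, with unknown biases in $(0,1)$. A *constraint* selects one coin $(k,x_k)$ from each column and splits the columns into two blocks. It specifies nonempty events $e_1$ and $e_2$, each determined by the selected coins of its own block, and it demands $P(e_1)=P(e_2)$. We translate a real formula into such constraints, with $d$ an absolute constant.

First give each node of the formula an unknown for its value and a bounded number of auxiliary unknowns. Arithmetic nodes and connectives become equations such as $z=a+b$, $z=ab$ and $z=1-a$. The truth value $z$ of $a<b$ is defined by
$$z(z-1)=0,\qquad z\big((b-a)s^2-1\big)=0,\qquad(1-z)(a-b-s^2)=0.$$
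Other comparisons are Boolean combinations of these. Require the root to have value $1$.

Next replace each unknown by $(2p-1)/(p(1-p))$, which maps $(0,1)$ onto $\mathbb R$, and clear denominators. All equations now come from a fixed finite list of integer polynomials. After moving terms and adding $1$ to both sides, each reads $F_1=F_2$. Each side is a sum of between $1$ and $2^c$ monomials with coefficient one, for an absolute constant $c$.

Give each unknown a row, and add constraints equating the biases along each row. In one extra row, also equate the probability of heads in column 1 with that of tails in column 2. This forces the coins of that row to be fair.

For $F_1=F_2$, give each side $c$ columns of fair coins and a separate column for each factor of each monomial. Let $e_h$ occur when the fair coins of side $h$ spell the number of one of its monomials and all coins of that monomial show heads. Then $P(e_h)=2^{-c}F_h$.

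The constraints are solvable exactly when the formula is satisfiable. The translation proceeds node by node. For a succinct formula, a polynomial-size circuit therefore computes the $i$-th constraint from $i$.

*Step 2: the experiment.* The diagram has an isolated vertex $J$ and the edges
$$I\to B,\qquad X_k\to A_k\leftrightarrow B\quad(k\le d),\qquad X\to Y\leftrightarrow B,\qquad X\leftrightarrow Y.$$
Here $I$ ranges over the constraints, $J\in\{1,2\}$, $X_k\in\{0,\dots,N\}$, and the other variables are binary. The response $A_k[x]$ plays the coin $(k,x)$, and row $0$ is a dummy row.

The experiment draws $I$ and $J$ uniformly and observes $B$. It then acts according to constraint $I$.

* If $B=1$, it sets every $X_k=x_k$. It then sets $X=1$ if and only if exactly one of $e_1,e_2$ occurs.
* If $B=0$, it sets $X_k=x_k$ in block $J$ and $X_k=0$ in the other block. It then sets $X=1$ if and only if $e_J$ occurs.

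This diagram is fixed. For an explicit formula, the tables have polynomial size.

For a succinct formula, pad with repeated constraints and unused rows so that all domain sizes are powers of two. Replace $I$ and each $X_k$ by their bits. Compute the rules by circuits of fan-in two. Each gate becomes a variable that is isolated in $\mathcal G$ and is controlled by a deterministic strategy in the experiment. The gates are functions of the other recorded variables, so they add no information. The resulting binary instance has polynomial size, and the next two steps apply to both versions.

*Step 3: unsolvable constraints give identifiability.* For constraint $i$ and each $y$, the experiment reveals the probability of $Y[1]=y$ jointly with each of
$$\{B[i]=0\}\cap e_1,\quad\{B[i]=0\}\cap e_2,\quad\{B[i]=1\}\cap(e_1\setminus e_2),\quad\{B[i]=1\}\cap(e_2\setminus e_1).$$
The responses of $Y,A_1,\dots,A_d$ are mutually independent. So the alternating sum of these four probabilities is
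$$P(Y[1]=y)\,\Delta_i,\qquad\text{where }\Delta_i=P(e_1)-P(e_2).$$
Summing over $y$ reveals $\Delta_i$. By positivity, all biases lie in $(0,1)$. If the constraints are unsolvable, then in every model some $\Delta_i$ is nonzero, and division recovers the query.

*Step 4: solvable constraints give non-identifiability.* Let $r$ consist of independent coins $A_k[x]$ with the biases of a solution, fair coins in row $0$, and a further coin $\eta\in\{0,1\}$ of bias $t$. Place column $k$ on the edge $A_k\leftrightarrow B$, and place $\eta$ on $Y\leftrightarrow B$. Place a fair coin $U$ on $X\leftrightarrow Y$.

Let the natural $X$ equal $U$, and let the other parentless variables, gates included, be uniform. Let $Y=\eta$ if $X=1$ and $U=0$, and let $Y$ be a fresh fair coin otherwise. Then $P(Y=1;do(X=1))=1/4+t/2$, while $Y$ ignores $\eta$ in the observational regime.

Fix constraint $i$. Write $\mathbf a_h$ for the selected coins in block $h$, and $\mathbf a_h^0$ for the dummy coins in that block. Define two spaces of functions:

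* $L'_1$ consists of the functions of $(\mathbf a_1,\mathbf a_2)$ that vanish unless exactly one of $e_1,e_2$ occurs.
* $L'_0$ consists of the functions $\phi(\mathbf a_1,\mathbf a_2^0)+\psi(\mathbf a_1^0,\mathbf a_2)$, where $\phi$ vanishes outside $e_1$ and $\psi$ vanishes outside $e_2$.

Let $L_b$ consist of all $u_0+\eta u'$, where $u_0$ does not involve $\eta$ and $u'\in L'_b$. If $K$ is the mechanism of $B$ at $I=i$, then every experimental or observational entry with $I=i$ and $B=b$ has the form $\mathbb E[u(r)K(b\mid r)]$ for a fixed $u\in L_b$.

Take $u'\in L'_0\cap L'_1$. It does not depend on the dummy coins, so fixing them gives $u'=\phi(\mathbf a_1)+\psi(\mathbf a_2)$. It vanishes when both events occur, and both events are nonempty. Hence $\phi$ is a constant $c'$ on $e_1$, and $\psi=-c'$ on $e_2$. Thus $u'=c'(\mathbb 1_{e_1}-\mathbb 1_{e_2})$, which has mean zero at the chosen solution.

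It follows that the mean of every function in $L_0\cap L_1$ is independent of $t$. For each $i$, give $B$ the kernel of Lemma 5 around $t=1/2$. For $t$ near $1/2$, we obtain positive models with identical experimental and observational distributions and different values of the query. ∎
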